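\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\av}{av}

\title{Initial Sharpness of Deep ReLU Networks at Every Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharpness $\lambda_1$, the top eigenvalue of the loss Hessian, is a standard guide to the choice of learning rate. For Kaiming-initialized ReLU networks of depth $L$ and width $n$, Iyer, Hanin and Rolnick bounded its mean by $O(nL)$, for one input and for $n$ large at fixed $L$. We prove that $\E\lambda_1=\Theta(nL)$ for every depth, every width and every normalized dataset. We also find the leading constant when depth greatly exceeds width: $\E\lambda_1$ is asymptotic to twice the number of neurons, whatever the data. This is twice the value given by the Gauss--Newton approximation. For one input, we compute the mean squared Frobenius norm of the Hessian exactly, and we prove that the Hessian eigenvalues divided by $nL$ have a joint limit law when depth is proportional to width. In that setting the asymptotics of the expected sharpness are thus determined for every limiting depth-to-width ratio.
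\end{abstract}

\section{Introduction}

The curvature of the training loss limits the step size at which gradient descent is locally stable. For a neural network at the start of training this curvature is random, and its size depends on the architecture. \citet{IHR} observed power laws in $(\text{depth}\times\text{width})$ for both the largest usable initial learning rate and the initial sharpness $\lambda_1$. Their main theorem estimates the mean squared Frobenius norm of the loss Hessian $H$ for a ReLU network of depth $L$ and width $n$, and it implies $\E\lambda_1=O(nL)$.

That estimate concerns a single input, gives no lower bound on $\lambda_1$, and has an error term whose dependence on $L$ is unspecified. It therefore does not cover networks whose depth and width grow together. In this paper we remove these restrictions. Write $N$ for the number of input and hidden neurons. We prove the following results, which are stated in \S\ref{sec:results}.
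\begin{itemize}
\item For all depths and widths, and for normalized datasets of any size,
\[
c\,nL\le \E\lambda_1\le C\,nL .
\]
\item As $L/n\to\infty$, the Hessian is close in mean to a rank-one matrix, and to \emph{twice} its Gauss--Newton part. Consequently $\E\lambda_1=(2+o(1))N$, uniformly over widths and datasets.
\item For one input, we give a closed formula for $\E\|H\|_F^2$ with no error term. It grows exponentially in $L/n$, so the upper bound above cannot be deduced from this moment.
\item For one input and $L/n\to\tau\in(0,\infty)$, the ordered eigenvalues of $H/(nL)$ converge jointly in law. In particular $\E\lambda_1/(nL)$ has a limit, which tends to $1$ as $\tau\to0$ and to $2$ as $\tau\to\infty$.
\end{itemize}

\section{Related Work}

Most theory of curvature at initialization fixes the depth and lets the width grow. \citet{Karakida} estimate the top eigenvalue of the Fisher information by mean field methods. \citet{Jacot} relate the Hessian spectrum to the neural tangent kernel (NTK), and \citet{Liu} bound the Hessian of the network output. More recently, \citet{Arjevani} uses symmetry to explain the bulk of eigenvalues near zero, including at initialization.

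Joint limits in depth and width are better understood for the NTK, which determines the nonzero spectrum of the Gauss--Newton matrix. \citet{HNntk} and \citet{Seleznova} show that its relative fluctuations grow exponentially in $L/n$. \citet{Buchanan} prove that it concentrates around its infinite-width limit once $n$ exceeds $L$ by logarithmic factors, using martingales and the contraction of angles between inputs. These results do not address the second derivatives of the output, which contribute at leading order in our deep regime.

For those derivatives, \citet{Orvieto} give upper bounds on Hessian blocks. They also show that curvature vanishes almost surely in deep chains of width one, and stress that expectations can be atypical when depth exceeds width. A recent preprint on deep linear networks \citep{SquareLaw} studies curvature along particular update directions and reports that the residual term can dominate at large depth.

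We borrow several tools. The reduction to independent gates is due to \citet{HNprod}. The block-by-block net argument for Jacobians is from \citet{AllenZhu}, and Theorem~\ref{thm:main}(b) is a short consequence of it. Diffusion limits for Gram matrices of activations were developed by \citet{LNR}; we use one for Taylor coefficients in the weights. Recovering eigenvalues from a Gaussian sketch was studied by \citet{Andoni} and \citet{Swartworth}.

The closest result to ours is Theorem~1 of \citet{IHR}. For one input with a centered label of variance one, it states that $\E\|H\|_F^2=C_1n^2L^2+O_L(n)$. Theorem~\ref{thm:exact} replaces this by an identity. At constant width, with $L$ and the input dimension fixed, the identity gives
\[
\E\|H\|_F^2=\tfrac12L(5L-3)\,n^2+O(n).
\]
So their leading term should be read with the factor $1+O(L^{-1})$ that appears at the end of their proof, and then $C_1=5/2$. Theorem~\ref{thm:main}(a) makes their sharpness bound two-sided and uniform in depth and data. To our knowledge, this uniform bound, the constant $2$, and the limit law of Theorem~\ref{thm:limit} are new.

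\section{Preliminaries}

\subsection{The Network and Its Hessian}

Let $\sigma(t)=\max(t,0)$. On an input $x\in\R^{n_0}$, a network with $L\ge1$ hidden layers computes
\[
a_0=x,\qquad a_\ell=\sigma(W_\ell a_{\ell-1})\in\R^{n_\ell}\quad(1\le\ell\le L),\qquad f(x)=W_{L+1}a_L\in\R .
\]
All weights are independent, and the entries of $W_\ell$ have law $\mathcal N(0,2/n_{\ell-1})$. Given data $(x_i,y_i)_{i\le k}$, put $f_i=f(x_i)$. Almost surely the loss $\frac1{2k}\sum_i(f_i-y_i)^2$ is a polynomial near the initial weights. Its Hessian there is
\begin{equation}\label{eq:H}
H=G+\frac1k\sum_{i=1}^k(f_i-y_i)\nabla^2f_i,\qquad G=\frac1k\sum_{i=1}^k\nabla f_i\nabla f_i^\top,
\end{equation}
where $G$ is the Gauss--Newton matrix. All derivatives are in the weights. We write $\lambda_j(A)$ for the $j$th largest eigenvalue of $A$, and $\lambda_1=\lambda_1(H)$. Since $f$ is locally linear in each $W_\ell$, we have $\tr H=\tr G$, so $\lambda_1\ge0$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

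\subsection{Assumptions}

Fix $B\ge1$. We assume that, for some integer $n\ge1$,
\begin{equation}\label{eq:assume}
n\le n_1,\dots,n_L\le Bn,\qquad n_0\le Bn,\qquad |x_i|^2=n_0,\qquad \frac1k\sum_iy_i^2\le B .
\end{equation}
Then $N=n_0+\dots+n_L$ lies between $nL$ and $2BnL$. The constants $c,C>0$ depend only on $B$ and may change from line to line. In particular they do not depend on $k$ or on the angles between the inputs.

\section{The Loss Hessian at Every Depth and Width}\label{sec:results}

We begin with what our three theorems say about the expected sharpness.

\begin{corollary}[Informal]\label{cor:informal}
For a network of constant width, $\E\lambda_1$ is always of order $(\text{depth}\times\text{width})$, and
\[
\frac{\E\lambda_1}{\text{number of neurons}}\longrightarrow
\begin{cases}
1,&\text{depth}/\text{width}\to0\quad\text{(one input)},\\
\Lambda_y(\tau),&\text{depth}/\text{width}\to\tau\quad\text{(one input with label $y$)},\\
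2,&\text{depth}/\text{width}\to\infty\quad\text{(any dataset)}.
\end{cases}
\]
\end{corollary}

\subsection{Formal Statements}

\begin{theorem}\label{thm:main}
Under \eqref{eq:assume} we have $\E\tr G=N$, and the following hold.
\begin{enumerate}
\item[(a)] For all $n,L,k\ge1$, \ $cN\le\E\lambda_1\le\E\|H\|_F\le CN$.
\item[(b)] If $L\le n$, then $\E\|H-G\|\le CN\sqrt{L/n}$.
\item[(c)] If $L\ge n$ and $v$ is a unit top eigenvector of $G$, then
\[
\E\|H-2G\|_F+\E\big\|H-2(\tr G)\,vv^\top\big\|_F\le CN(n/L)^{1/6}.
\]
\end{enumerate}
\end{theorem}

The next result needs no assumption on the widths.

\begin{theorem}\label{thm:exact}
Let $k=1$, $|x|^2=n_0$ and $y\in\R$. For any $n_0,\dots,n_L\ge1$, with $\Pi=\prod_{\ell=1}^L(1+5/n_\ell)$,
\[
\E\|H\|_F^2=\Pi\Bigg[\sum_{i=0}^Ln_i^2+\frac43\sum_{0\le i<j\le L}n_in_j\Bigg(2+\prod_{\ell=i+1}^j\frac{n_\ell-1}{n_\ell+5}\Bigg)\Bigg]+y^2\sum_{0\le i<j\le L}n_in_j .
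\]
\end{theorem}

In particular $(\E\|H\|_F^2)^{1/2}\ge\Pi^{1/2}N$, which exceeds $\E\|H\|_F$ by a factor exponential in $L/n$.

Our last theorem requires some notation. For a symmetric matrix $A$, let
\[
\spec(A)=\big(\lambda_j(A)_+,\ \lambda_j(-A)_+\big)_{j\ge1},
\]
padded with zeros. This lists all nonzero eigenvalues of $A$. We regard it as a point of the Banach space of null sequences in $\R^2$ with the supremum norm, and we write $\mathcal W_1$ for the $1$-Wasserstein distance between laws on that space.

Fix $m\ge1$ and consider matrices indexed by the multi-indices $\mu\in\mathbb Z_{\ge0}^m$ of degree at most two. Let
\[
\Phi(K)_{\mu\nu}=\sum_{i=1}^mK_{\mu-\mathbf e_i,\,\nu-\mathbf e_i},
\]
where $\mathbf e_i$ is the $i$th unit multi-index and terms with a negative index are omitted. Let $K_t$ be the positive semidefinite diffusion
\begin{equation}\label{eq:sde}
dK=\Phi(K)\,dt+K\,d\mathsf b+K^{1/2}(d\mathsf B+d\mathsf B^\top)K^{1/2},\qquad (K_0)_{\mu\nu}=\one_{\mu=\nu=0}.
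\end{equation}
Here $\mathsf b$ and the entries of $\mathsf B$ are independent standard Brownian motions. We show in Appendix~\ref{app:limit} that a weak solution exists and that the law of $K_\tau$ is unique. Given $K_\tau$, draw $(F_\mu)\sim\mathcal N(0,2K_\tau)$ and define the $m\times m$ matrix
\[
\mathcal H_m=\frac1{4\tau m}\,\nabla_u^2\Big(\sum_\mu F_\mu u^\mu-y\Big)^2\Big|_{u=0}.
\]

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:assume} with $k=1$, a fixed label $y$, and $n_1=\dots=n_L=n$. If $n\to\infty$ and $L/n\to\tau\in(0,\infty)$, then the law of $\spec(H/(nL))$ converges in $\mathcal W_1$ to a law $\pi_{\tau,y}$ depending only on $\tau$ and $y$. This law is determined by
\[
\mathcal W_1\big(\pi_{\tau,y},\ \mathrm{Law}(\spec\mathcal H_m)\big)\le Cm^{-1/4}\qquad(m\ge1).
\]
\end{theorem}

\begin{corollary}[Precise form of Corollary~\ref{cor:informal}]\label{cor:formal}
Assume \eqref{eq:assume}. If $k=1$ and $L\le n$, then $|\E\lambda_1/N-1|\le C\sqrt{L/n}$. For any $k$ and $L\ge n$,
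\[
|\E\lambda_1/N-2|\le C(n/L)^{1/6}.
\]
In the setting of Theorem~\ref{thm:limit}, $\E\lambda_1/N$ converges to a number $\Lambda_y(\tau)\in[c,C]$, and $\Lambda_y(0+)=1$, $\Lambda_y(\infty)=2$.
\end{corollary}

\begin{proof}
For $k=1$ we have $\lambda_1(G)=\tr G$. The two inequalities therefore follow from Theorem~\ref{thm:main} and Weyl's inequality. Convergence in $\mathcal W_1$ implies convergence of the mean of each coordinate, which gives $\Lambda_y(\tau)$. Its properties follow by passing to the limit in Theorem~\ref{thm:main}(a) and in the two inequalities.
\end{proof}

When $L\gg n$ the mean comes from rare initializations. For $k=1$, equation \eqref{eq:H} and Proposition~\ref{prop:double} give
\begin{equation}\label{eq:typical}
\E\lambda_1^{1/2}\le\E|\nabla f|+\big(\E|f-y|\;\E\|\nabla^2f\|_F\big)^{1/2}\le C\sqrt{nL}\,e^{-cL/n}.
\end{equation}
So $\lambda_1/(nL)$ tends to zero in probability while its mean stays of order one.

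\subsection{Proof Outline}

In a network of width one, $f$ is locally a product of the weights. Hence $f\nabla^2f=\nabla f\nabla f^\top$ off the diagonal, and the residual term in \eqref{eq:H} contains a second copy of $G$. We show that this identity holds approximately whenever $L\gg n$. The steps are as follows, with full details in the Appendix.
\begin{enumerate}
\item Express each block of the Hessian through the Jacobian $J$ between two layers. Then show that the ratios of derivatives of $f$ to $f$ have bounded moments under the measure weighted by $f^2$ (Lemma~\ref{lem:moments}). These bounds replace the fourth moments, which grow exponentially.
\item Control each block of $f\nabla^2f-\nabla f\nabla f^\top$ by the factor by which $J$ scales areas. Its mean decays over a distance of order $n$ layers (Proposition~\ref{prop:double}).
\item Show that the activations of all inputs align with one reference direction (Lemma~\ref{lem:angle}), and that the gradient is H\"older continuous in the input, uniformly in depth (Lemma~\ref{lem:holder}). Thus $G$ is nearly of rank one on the late layers (Proposition~\ref{prop:align}).
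\item Combine these estimates to get Theorem~\ref{thm:main}. For the lower bound at moderate depth, restrict $H$ to a small final fraction of the layers.
\item Evaluate the block formulas of Step 1 exactly to get Theorem~\ref{thm:exact}.
\item For Theorem~\ref{thm:limit}, restrict the loss to $m$ Gaussian directions. The restricted Hessian is governed by a Markov chain converging to \eqref{eq:sde}, and it approximates the spectrum of $H$ uniformly in $n$ (Lemma~\ref{lem:sketch}).
\end{enumerate}

\section{Conclusion}

We have shown that the expected initial sharpness of a ReLU network is of order $(\text{depth}\times\text{width})$ with no condition relating the two. The ratio $L/n$ determines how the Hessian compares with the Gauss--Newton matrix: in mean, $H\approx G$ when the ratio is small and $H\approx2G$ when it is large.

Several questions remain. First, Theorems~\ref{thm:exact} and~\ref{thm:limit} concern one input. For general data with $L$ comparable to $n$, we determine only the order of $\E\lambda_1$. Second, we do not claim that the exponent $1/6$ is optimal, and we have no closed form for $\Lambda_y$. Finally, our results concern the squared loss before training. They do not determine the exponents measured by \citet{IHR} for the maximal initial learning rate, which depends on the early dynamics.

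\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et~al.(2019)]{AllenZhu} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem[Andoni and Nguyen(2013)]{Andoni} A.~Andoni and H.~L. Nguyen. Eigenvalues of a matrix in the streaming model. SODA, 2013.
\bibitem[Arjevani(2026)]{Arjevani} Y.~Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919.
\bibitem[arXiv:2612.46266(2027)]{SquareLaw} A square law for directional curvature in deep linear networks. Preprint, arXiv:2612.46266.
\bibitem[Buchanan et~al.(2021)]{Buchanan} S.~Buchanan, D.~Gilboa, and J.~Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
\bibitem[Cho and Saul(2009)]{Cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem[Ethier and Kurtz(1986)]{EK} S.~Ethier and T.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
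\bibitem[Hanin and Nica(2020a)]{HNprod} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.
\bibitem[Hanin and Nica(2020b)]{HNntk} B.~Hanin and M.~Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
\bibitem[Iyer et~al.(2023)]{IHR} G.~Iyer, B.~Hanin, and D.~Rolnick. Maximal initial learning rates in deep ReLU networks. ICML, 2023. arXiv:2212.07295.
\bibitem[Jacot et~al.(2020)]{Jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. The asymptotic spectrum of the Hessian of DNN throughout training. ICLR, 2020.
\bibitem[Karakida et~al.(2019)]{Karakida} R.~Karakida, S.~Akaho, and S.~Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. AISTATS, 2019.
\bibitem[Li et~al.(2022)]{LNR} M.~Li, M.~Nica, and D.~Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.
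\bibitem[Liu et~al.(2020)]{Liu} C.~Liu, L.~Zhu, and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
\bibitem[Orvieto et~al.(2021)]{Orvieto} A.~Orvieto, J.~Kohler, D.~Pavllo, T.~Hofmann, and A.~Lucchi. Vanishing curvature and the power of adaptive methods in randomly initialized deep networks. arXiv:2106.03763.
\bibitem[Seleznova and Kutyniok(2022)]{Seleznova} M.~Seleznova and G.~Kutyniok. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. ICML, 2022.
\bibitem[Swartworth and Woodruff(2023)]{Swartworth} W.~Swartworth and D.~Woodruff. Optimal eigenvalue approximation via sketching. STOC, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Setup and Preparatory Lemmas}\label{app:setup}

In this subsection and the next we fix one input $x$ with $|x|^2=n_0$. We write $\nabla_\ell f$ for the gradient in $W_\ell$, regarded as a vector, and $\nabla^2_{r\ell}f$ for the $(W_r,W_\ell)$ block of $\nabla^2f$. The diagonal blocks vanish. The first lemma is the reduction of \citet{HNprod}, applied to derivatives in the weights.

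\begin{lemma}\label{lem:gates}
Up to sign changes of the weight coordinates, $(f,\nabla f,\nabla^2f)$ has the same law as for the function
\begin{equation}\label{eq:gated}
f=W_{L+1}D_LW_L\cdots D_1W_1x,
\end{equation}
where the $D_\ell$ are diagonal with independent Bernoulli$(1/2)$ entries, independent of the weights.
\end{lemma}

\begin{proof}
Take independent uniform diagonal sign matrices $S_1,\dots,S_L$, with $S_0=I$ and $S_{L+1}=1$. The weights $\widetilde W_\ell=S_\ell W_\ell S_{\ell-1}$ have the original law and are independent of the signs. Let $D_\ell$ indicate the positive coordinates of $W_\ell a_{\ell-1}$. Then
\[
W_\ell a_{\ell-1}=S_\ell\,\widetilde W_\ell D_{\ell-1}\widetilde W_{\ell-1}\cdots D_1\widetilde W_1x .
\]
If no earlier $D_j$ is zero, the vector multiplying $S_\ell$ almost surely has no zero coordinate. So $D_\ell$ is uniform given $\widetilde W$ and $S_1,\dots,S_{\ell-1}$. If an earlier $D_j$ is zero, redefine $D_\ell=(I+S_\ell)/2$, which is again uniform. In this case both the network and the product vanish in a neighborhood of the weights. In all cases the network agrees locally with \eqref{eq:gated} in the coordinates $\widetilde W$.
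\end{proof}

Sign changes preserve spectra and block norms, so we work with \eqref{eq:gated} until the end of \S\ref{app:double}. Let $|u\wedge u'|$ be the area of the parallelogram spanned by $u,u'$. For independent standard Gaussian $g,g'\in\R^{n_j}$ put
\[
Z_j=\frac2{n_j}|D_jg|^2,\qquad Z_j'=\frac2{n_j}|D_jg\wedge D_jg'|,
\]
independently over $j$. By rotation invariance, $D_jW_j$ multiplies a given squared length by $(n_j/n_{j-1})Z_j$ and a given area by $(n_j/n_{j-1})Z'_j$, in law. Given $\tr D_j=m\ge1$, the variable $|D_jg|^2$ is $\chi_m^2$. The area is a product of independent $\chi_m$ and $\chi_{m-1}$ variables, with mean $m-1$ and second moment $m(m-1)$. For $m\sim\mathrm{Bin}(n_j,1/2)$ we have
\begin{equation}\label{eq:bin}
\E(m-1)_+=n_j/2-1+2^{-n_j}\le(n_j-1)/2 .
\end{equation}
Averaging over $m$ gives
\begin{equation}\label{eq:Z}
\E Z_j=1,\qquad \E Z_j^2=1+\frac5{n_j},\qquad \E Z'_j\le1-\frac1{n_j},\qquad \E (Z'_j)^2=1-\frac1{n_j}.
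\end{equation}
We also need
\begin{equation}\label{eq:Z2}
\E Z_j^{1/2}\le e^{-c/n},\qquad \E Z_j^t\le e^{Ct^2/n}\quad(1\le t\le n/8).
\end{equation}
For the first bound let $h=\E Z_j^{1/2}$. Since $Z_j^{1/2}/|g|$ is independent of $|g|$ and $\E|g|^3=(n_j+1)\E|g|$, we have $\mathrm{Cov}(Z_j^{1/2},|g|^2)=h$. Cauchy--Schwarz gives $h^2\le2n_j(1-h^2)$, which suffices. For the second, use $Z_j^t\le e^{t(Z_j-1)}$. Here $Z_j-1$ is an average of $n_j$ independent centered variables whose moment generating function is finite on $(-\infty,1/4)$.

Now fix $1\le\ell<r\le L+1$ and define
\[
b_r^\top=W_{L+1}D_L\cdots W_{r+1}D_r,\qquad J=D_{r-1}W_{r-1}\cdots W_{\ell+1}D_\ell,\qquad w=|a_{\ell-1}||b_r|,\qquad \gamma=\frac2{\sqrt{n_{\ell-1}n_{r-1}}},
\]
with $b_{L+1}=1$, and $J=D_\ell$ if $r=\ell+1$. We may write
\[
W_\ell a_{\ell-1}=\sqrt{2/n_{\ell-1}}\,|a_{\ell-1}|\,p,\qquad W_r^\top b_r=\sqrt{2/n_{r-1}}\,|b_r|\,q,
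\]
where $p,q$ are standard Gaussian vectors and $w,J,p,q$ are independent. The block $\nabla^2_{r\ell}f$ is the bilinear form $(V',V)\mapsto b_r^\top V'JVa_{\ell-1}$. The same block of $\nabla f\nabla f^\top$ is this form with $J$ replaced by $\gamma wJpq^\top J$. Therefore
\begin{gather}
f=\gamma w\,q^\top Jp,\qquad \|\nabla^2_{r\ell}f\|=w\|J\|,\qquad \|\nabla^2_{r\ell}f\|_F=w\|J\|_F,\label{eq:block}\\
\|(f\nabla^2f\pm\nabla f\nabla f^\top)_{r\ell}\|_F=\gamma w^2\,\|(q^\top Jp)J\pm Jpq^\top J\|_F.\label{eq:blockpm}
\end{gather}
Put $\alpha=\|J\|_F^4$ and $\beta=\|J^\top J\|_F^2$, and let $p'$ be an independent copy of $p$. Gaussian integration at fixed $J$ gives
\begin{equation}\label{eq:wick}
\E_{p,q}\|(q^\top Jp)J\pm Jpq^\top J\|_F^2=2(\alpha\pm\beta),\qquad \E_p|Jp|^4=\alpha+2\beta,\qquad \E_{p,p'}|Jp\wedge Jp'|^2=\alpha-\beta .
\end{equation}
Following $p$ and $p'$ through the layers instead gives
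\begin{equation}\label{eq:prod}
|Jp|^2\overset d=\frac{n_{r-1}}2\prod_{j=\ell}^{r-1}Z_j,\qquad |Jp\wedge Jp'|\overset d=\frac{n_{r-1}}2\prod_{j=\ell}^{r-1}Z'_j .
\end{equation}

Finally, for all layers $r,\ell$ define
\[
X_\ell=\frac{|\nabla_\ell f|^2}{nf^2},\qquad Y_{r\ell}=\frac{\|\nabla^2_{r\ell}f\|_F^2}{n^2f^2}.
\]
On $\{f=0\}$, almost surely some $D_j$ is zero and all derivatives vanish. There we set $X_\ell=Y_{r\ell}=0$.

\begin{lemma}\label{lem:moments}
The following hold, with $\ell<r$ wherever both indices appear.
\begin{enumerate}
\item[(i)] $\E f^2=2$, \ $\E|f|\le Ce^{-cL/n}$, \ $\E|\nabla_\ell f|^2=n_{\ell-1}$, \ and $\E\|\nabla^2_{r\ell}f\|_F^2=n_{\ell-1}n_{r-1}/2$.
\item[(ii)] $\E[f^2X_\ell^{5/4}]\le C$ and $\E[f^2Y_{r\ell}^{5/4}]\le C$.
\item[(iii)] $\E\|\nabla^2_{r\ell}f\|^2\le Cn(r-\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ denote a standard Gaussian variable. We have $|\nabla_\ell f|=|a_{\ell-1}||b_\ell|$ and $f=b_\ell^\top W_\ell a_{\ell-1}$. Hence
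\begin{equation}\label{eq:f}
f\overset d=\sqrt{2Z_1\cdots Z_L}\;\zeta,\qquad f=\sqrt{2/n_{\ell-1}}\,|\nabla_\ell f|\,\zeta,
\end{equation}
where in each formula $\zeta$ is independent of the other factor. Together with \eqref{eq:Z}, \eqref{eq:Z2} and \eqref{eq:block}, this proves (i).

For (ii), equation \eqref{eq:f} gives $f^2X_\ell^{5/4}\le Cn^{-1}|\nabla_\ell f|^2|\zeta|^{-1/2}$, and $\E|\zeta|^{-1/2}<\infty$. Similarly, when $J\ne0$,
\[
f^2Y_{r\ell}^{5/4}\le Cn^{-2}w^2\|J\|_F^2\,\big(|q^\top Jp|/\|J\|_F\big)^{-1/2}.
\]
Given $J$, the last factor has mean $\E|\zeta|^{-1/2}\,\E_p(|Jp|^2/\|J\|_F^2)^{-1/4}$. The ratio $|Jp|^2/\|J\|_F^2$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality the mean is at most $(\E|\zeta|^{-1/2})^2$. Now use (i).

For (iii), since $\E w^2=n_{\ell-1}$, it suffices to show $\E\|J\|^2\le Cd$ with $d=r-\ell$. If $d>n/8$, use $\E\|J\|_F^2=n_{r-1}/2$. Otherwise put $t=n/(8d)\ge1$. By \eqref{eq:Z2}, every fixed unit vector $u$ satisfies
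\[
\E|Ju|^{2t}\le B^te^{Ct^2d/n}\le C^t.
\]
Split $\R^{n_\ell}$ into $d$ orthogonal subspaces $V$ of dimension at most $Ct$. The unit sphere of each has a $1/2$-net with at most $5^{Ct}$ points. So $\E\|J|_V\|^2\le4(5^{Ct}C^t)^{1/t}$, which is bounded by a constant. Finally, $\|J\|^2\le\sum_V\|J|_V\|^2$.
\end{proof}

\subsection{The Residual Term Doubles the Gauss--Newton Term}\label{app:double}

\begin{proposition}\label{prop:double}
If $L\ge n$, then $R=f\nabla^2f-\nabla f\nabla f^\top$ satisfies $\E\|R\|_F\le CnL(n/L)^{1/6}$. Moreover,
\[
\E\|\nabla^2f\|_F\le CnL\,e^{-cL/n},\qquad \E|\nabla f|\le C\sqrt{nL}\,e^{-cL/n}.
\]
\end{proposition}

\begin{proof}
Let $\rho_{r\ell}=\|R_{r\ell}\|_F/n$, and let $\av$ denote the average over all layer indices in $\{1,\dots,L+1\}$.

Fix $\ell<r$ and condition on $J$. The square of $U=|Jp\wedge Jp'|$ is a polynomial of degree four in Gaussian variables. Equivalence of moments for such polynomials gives $\E U^4\le C(\E U^2)^2$, and H\"older's inequality then gives $(\E U^2)^{1/2}\le C\,\E U$. By \eqref{eq:wick}, this says $\sqrt{\alpha-\beta}\le C\,\E_{p,p'}U$. Using \eqref{eq:blockpm}, \eqref{eq:wick}, \eqref{eq:prod} and \eqref{eq:Z}, we get
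\[
\E\rho_{r\ell}\le\frac{\gamma\,\E w^2}{n}\,\E\sqrt{2(\alpha-\beta)}\le C\,\frac{\sqrt{n_{\ell-1}n_{r-1}}}{n}\prod_{j=\ell}^{r-1}\E Z'_j\le Ce^{-c(r-\ell)/n}.
\]
Also $\E\rho_{\ell\ell}=n_{\ell-1}/n\le B$. Summing over the blocks,
\begin{equation}\label{eq:l1}
\E\av\rho\le Cn/L .
\end{equation}

Next, $\rho_{r\ell}\le f^2(Y_{r\ell}^{1/2}+X_r^{1/2}X_\ell^{1/2})$. Minkowski's inequality gives
\[
(\av\rho^{5/2})^{2/5}\le f^2\big[(\av Y^{5/4})^{2/5}+(\av X^{5/4})^{4/5}\big]\le f^2\big[2+\av Y^{5/4}+\av X^{5/4}\big].
\]
The right side has mean at most $C$ by Lemma~\ref{lem:moments}. Since $\frac12=\frac16+\frac56\cdot\frac25$, we can apply H\"older's inequality to $\av$ and then to $\E$. With \eqref{eq:l1} this yields
\[
\frac{\E\|R\|_F}{n(L+1)}=\E(\av\rho^2)^{1/2}\le(\E\av\rho)^{1/6}\Big(\E\big[(\av\rho^{5/2})^{2/5}\big]\Big)^{5/6}\le C(n/L)^{1/6}.
\]

For the remaining bounds, write
\[
\frac{\|\nabla^2f\|_F}{n(L+1)}=|f|(\av Y)^{1/2}\le(f^2\av Y^{5/4})^{2/5}\,|f|^{1/5}.
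\]
By H\"older's inequality and Lemma~\ref{lem:moments}, the mean is at most $C(\E|f|)^{1/5}\le Ce^{-cL/n}$. The same argument with $X$ in place of $Y$ bounds $|\nabla f|/\sqrt{n(L+1)}$.
\end{proof}

\subsection{Alignment of Gradients at Different Inputs}

We return to the ReLU network itself, since the gates of different inputs are correlated. Let $\F_m$ be generated by $W_1,\dots,W_m$. Then $M_m=|a_m|^2/n_m$ is a martingale of mean one, and $\E[f^2\mid\F_m]=2M_m$ for $m\le L$.

For standard Gaussians $\zeta,\zeta'$ with correlation $\cos\theta$, $\theta\in[0,\pi]$, the formula of \citet{Cho} reads
\begin{equation}\label{eq:kappa}
2\,\E[\sigma(\zeta)\sigma(\zeta')]=\kappa(\theta):=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}\ \ge\ \cos\theta .
\end{equation}
Marking the quantities of a second input with a prime, we deduce that
\begin{equation}\label{eq:mono}
\E\langle a_m,a'_m\rangle/n_m\ \text{ is nondecreasing in }m.
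\end{equation}

An input can be sent to zero at some layer, so we compare inputs with a direction that is restarted when this happens. A \emph{reference sequence} starts at some layer from a deterministic unit vector with nonnegative entries. Given $e_m$, the vector $e_{m+1}$ is the normalization of $\sigma(W_{m+1}e_m)$ if this is nonzero, and the first basis vector otherwise. Let $\phi_m$ be the angle between $a_m$ and $e_m$, with $\phi_m=0$ if $a_m=0$.

\begin{lemma}\label{lem:angle}
If $m<L$ and $a_m$ has nonnegative entries, then
\[
\E[M_{m+1}\sin^2\phi_{m+1}\mid\F_m]\le M_m\sin^2\phi_m\,(1-c/n-c\sin\phi_m).
\]
\end{lemma}

\begin{proof}
Assume $a_m\ne0$, and write $\phi=\phi_m\in[0,\pi/2]$ and $\nu=n_{m+1}$. The normalized images of $a_m$ and $e_m$ under $W_{m+1}$ are $g=g'\cos\phi+h\sin\phi$ and $g'$, where $g',h$ are independent standard Gaussian vectors in $\R^\nu$. Whether or not the sequence restarts,
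\[
M_{m+1}\sin^2\phi_{m+1}\le M_m\,\xi,\qquad \xi=\frac2\nu\dist\big(\sigma(g),\R\sigma(g')\big)^2 .
\]
We bound $\E\xi$ in two ways. On $[0,\pi/2]$ we have $\kappa(\phi)\ge1/\pi$ and $\kappa(\phi)-\cos\phi\ge c\phi^3$. So for an absolute constant $c_0\in(0,1]$,
\begin{equation}\label{eq:first}
\E\xi\le\frac2\nu\E|\sigma(g)-\kappa(\phi)\sigma(g')|^2=1-\kappa(\phi)^2\le\sin^2\phi\,(1-c_0\sin\phi).
\end{equation}

For the second bound, let $I=\{i:g'_i>0\}$. For every real $t$, the vector $\sigma(tg'_I)$ is a multiple of $g'_I$. Since $\sigma$ is $1$-Lipschitz,
\[
\dist\big(\sigma(g),\R\sigma(g')\big)^2\le\dist(g_I,\R g'_I)^2+\sum_{i\notin I}\sigma(g_i)^2 .
\]
The first term equals $\sin^2\phi\,\dist(h_I,\R g'_I)^2$. Its mean is $\sin^2\phi\,\E(|I|-1)_+$, which is bounded by \eqref{eq:bin}. The event $\{g'_i\le0<g_i\}$ is a wedge of angle $\phi$ in the $(g'_i,h_i)$ plane, and on it $g_i^2\le((g'_i)^2+h_i^2)\sin^2\phi$. So each coordinate contributes at most $(\phi/\pi)\sin^2\phi\le\frac12\sin^3\phi$ to the mean of the second term. Thus
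\begin{equation}\label{eq:second}
\E\xi\le\sin^2\phi\,(1-1/\nu+\sin\phi).
\end{equation}
Average \eqref{eq:first} and \eqref{eq:second} with weights $1-c_0/4$ and $c_0/4$.
\end{proof}

In the next lemma we allow $L=0$, in which case the network is linear.

\begin{lemma}\label{lem:holder}
Let $x,x'$ have nonnegative entries, squared norm $n_0$, and angle $\theta_0$. Put $\delta=\min(n,L+1)\,\theta_0$. Then for every $\ell$,
\[
\E|\nabla_\ell f(x)-\nabla_\ell f(x')|^2\le Cn\,\delta^{1/6}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}(i) we may assume $0<\delta\le1$. Let $\theta_m$ be the angle between $a_m$ and $a'_m$, taken to be zero if either vanishes. It is at most the angle between $a_m$ and the reference sequence started from $x'/|x'|$. Lemma~\ref{lem:angle} therefore gives $\E[M_m\theta_m^2]\le C\theta_0^2e^{-cm/n}$, and the same holds with $M'_m$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sum}
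\sum_{m=0}^L\E[(M_m+M'_m)\theta_m]\le C\delta .
\end{equation}
By \eqref{eq:mono}, $\E|a_m-a'_m|^2\le n_m\theta_0^2$. This settles the case $\ell=L+1$.

For $\ell\le m\le L$ define
\[
A_m=\sqrt{\frac2{n_{\ell-1}n_m}}\;\frac{\partial a_m}{\partial W_\ell},\qquad S_m=\|A_m\|_F^2+\|A'_m\|_F^2,\qquad \Delta_m=\|A_m-A'_m\|_F^2,
\]
where $A_m$ is a matrix with $n_m$ rows. It vanishes if $a_m=0$. We have $\E\|A_\ell\|_F^2=1$, and
\[
\E[\langle A_\ell,A'_\ell\rangle\mid\F_{\ell-1}]=\frac{\langle a_{\ell-1},a'_{\ell-1}\rangle}{n_{\ell-1}}\Big(1-\frac{\theta_{\ell-1}}\pi\Big).
\]
Hence $\E\Delta_\ell\le\theta_0^2+\E[(M_{\ell-1}+M'_{\ell-1})\theta_{\ell-1}]\le C\delta$.

Given $\F_m$, each row of $A_{m+1}$ has the form $\sqrt{2/n_{m+1}}\,\one_{\langle g,a_m\rangle>0}\,g^\top A_m$ with $g$ standard Gaussian. The symmetry $g\mapsto-g$ shows that $S_m$ is a martingale, and that
\[
\E[\Delta_{m+1}\mid\F_m]=\Delta_m+2\,\E_g[\one_\Omega\,g^\top A_m(A'_m)^\top g],\qquad \Omega=\{\langle g,a_m\rangle\langle g,a'_m\rangle<0\}.
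\]
The event $\Omega$ has probability $\theta_m/\pi$. It depends only on the direction of the projection of $g$ onto a plane containing $a_m$ and $a'_m$. Therefore $\E_g[\one_\Omega\,gg^\top]\preceq(2\theta_m/\pi)I$, and
\begin{equation}\label{eq:drift}
\E[\Delta_{m+1}\mid\F_m]\le\Delta_m+\theta_mS_m .
\end{equation}

Fix $Q\ge1$. Let $T$ be the first $m\in[\ell,L]$ with $S_m>Q(M_m+M'_m)$, or $\infty$ if there is none. By \eqref{eq:sum} and \eqref{eq:drift}, $\E\Delta_{T\wedge L}\le CQ\delta$. Integrating out $W_{L+1}$ gives
\[
\E\big[|\nabla_\ell f-\nabla_\ell f'|^2\,\one_{T=\infty}\big]=n_{\ell-1}\E[\Delta_L\one_{T=\infty}]\le CnQ\delta .
\]
On the complementary event, optional stopping gives
\[
\E[f^2\one_{T\le L}]=2\,\E[M_T\one_{T\le L}]\le\frac2Q\,\E S_{T\wedge L}=\frac4Q .
\]
H\"older's inequality and Lemma~\ref{lem:moments}(ii) now yield
\[
\E\big[|\nabla_\ell f|^2\one_{T\le L}\big]\le n\big(\E[f^2X_\ell^{5/4}]\big)^{4/5}\big(\E[f^2\one_{T\le L}]\big)^{1/5}\le CnQ^{-1/5},
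\]
and likewise for $f'$. The total is at most $Cn(Q\delta+Q^{-1/5})$. Take $Q=\delta^{-5/6}$.
\end{proof}

A superscript $[d]$ will denote the restriction of a vector or a symmetric matrix to the coordinates in the last $d$ weight matrices.

\begin{proposition}\label{prop:align}
For any dataset satisfying \eqref{eq:assume}, any $1\le s\le L$, and $d=L+1-s$,
\[
\E\big[\tr G^{[d]}-\lambda_1(G^{[d]})\big]\le Cnd\,\Big(\frac{\min(n,d)}s\Big)^{1/6}e^{-cs/n}.
\]
\end{proposition}

\begin{proof}
Start one reference sequence at layer $1$ and use it for all inputs. Fix an input $x_i$ and put $\epsilon_m=\E[M_m\sin^2\phi_m]\le1$. Since $\E M_m=1$, Lemma~\ref{lem:angle} and Jensen's inequality give
\[
\epsilon_{m+1}\le(1-c/n)\epsilon_m-c\,\epsilon_m^{3/2}.
\]
The last term implies $\epsilon_{m+1}^{-1/2}\ge\epsilon_m^{-1/2}+c/2$, so $\epsilon_m\le C/m^2$. Apply this at $m=\lceil s/2\rceil$ and use the factor $1-c/n$ from there on. We obtain $\epsilon_s\le Cs^{-2}e^{-cs/n}$.

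Now condition on $\F_s$. The last $d$ weight matrices form a network with $d-1$ hidden layers and input dimension $n_s$. Let $u$ be its gradient at the input $\sqrt{n_s}\,e_s$. This vector does not depend on $i$. By positive homogeneity in the input and Lemma~\ref{lem:holder},
\[
\E\big[\,|(\nabla f_i)^{[d]}-\sqrt{M_s}\,u|^2\ \big|\ \F_s\big]\le Cnd\,M_s\big(\min(n,d)\,\phi_s\big)^{1/6}.
\]
Jensen's inequality gives $\E[M_s\phi_s^{1/6}]\le C\epsilon_s^{1/12}$. The proposition follows, because
\[
\tr G^{[d]}-\lambda_1(G^{[d]})\le\frac1k\sum_{i=1}^k\dist\big((\nabla f_i)^{[d]},\R u\big)^2.\qedhere
\]
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:moments}(i) gives $\E\tr G=N$ and $\E\|\nabla^2f_i\|_F^2\le N^2/2$. Also $\E(f_i-y_i)^2=2+y_i^2$. Applying Cauchy--Schwarz in \eqref{eq:H} proves the upper bound in (a).

\paragraph{Part (b).} The squared operator norm of a block matrix is at most the sum of the squared operator norms of its blocks. So Lemma~\ref{lem:moments}(iii) and Cauchy--Schwarz give, for all $n$, $L$ and $1\le d\le L+1$,
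\begin{equation}\label{eq:resid}
\E\|H^{[d]}-G^{[d]}\|\le C\sqrt{nd^3}.
\end{equation}
Take $d=L+1$.

\paragraph{Part (c).} Let $R_i$ be the matrix of Proposition~\ref{prop:double} at $x_i$. Then
\[
H-2G=\frac1k\sum_i\big(R_i-y_i\nabla^2f_i\big),
\]
so that proposition gives $\E\|H-2G\|_F\le CN(n/L)^{1/6}$. Next apply Proposition~\ref{prop:align} with $s=\lceil\sqrt{nL}\rceil\le L$. The first $s$ layers contribute at most $Bns$ to $\E\tr G$, and $\lambda_1(G)\ge\lambda_1(G^{[d]})$. Hence
\[
\E[\tr G-\lambda_1(G)]\le Bns+CnL\,e^{-c\sqrt{L/n}}\le CN\sqrt{n/L}.
\]
Since $G$ is positive semidefinite, $\|G-(\tr G)vv^\top\|_F\le2(\tr G-\lambda_1(G))$. This proves (c).

\paragraph{The lower bound in (a).} By (c), there is a constant $C_*$ such that $\E\lambda_1\ge N$ whenever $L\ge C_*n$. Suppose that $L<C_*n$, and let $0<\varepsilon\le1/2$.

If $L\ge1/\varepsilon$, take $d=\lfloor\varepsilon L\rfloor\ge\varepsilon L/2$, so that $s=L+1-d\ge L/2$. We have $\E\tr G^{[d]}\ge nd$. Proposition~\ref{prop:align} and \eqref{eq:resid} give
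\[
\E\lambda_1\ge\E\lambda_1(H^{[d]})\ge nd\,\big(1-C\varepsilon^{1/6}-C\sqrt{C_*\varepsilon}\big).
\]
Fix $\varepsilon$, depending only on $B$, so that the bracket is at least $1/2$. Then $\E\lambda_1\ge\varepsilon nL/4$.

If $L<1/\varepsilon$, use the block of the last layer, $H^{[1]}=\frac1k\sum_ia_L(x_i)a_L(x_i)^\top$. Its top eigenvalue is at least $|\bar a_L|^2$, where $\bar a_m=\frac1k\sum_ia_m(x_i)$. By \eqref{eq:mono},
\[
\frac{\E|\bar a_L|^2}{n_L}\ge\frac{\E|\bar a_1|^2}{n_1}\ge\frac{|\E\bar a_1|^2}{n_1}=\frac1\pi .
\]
So $\E\lambda_1\ge n/\pi\ge\varepsilon nL/\pi$. \qed

\section{Proof of Theorem~\ref{thm:exact}}

The identities of \S\ref{app:setup} hold for arbitrary widths. Write $H=H^0-y\nabla^2f$, where $H^0=f\nabla^2f+\nabla f\nabla f^\top$. The inner product $\langle H^0,\nabla^2f\rangle$ changes sign under $W_{L+1}\mapsto-W_{L+1}$, so its mean is zero. By Lemma~\ref{lem:moments}(i),
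\[
\E\|H\|_F^2=\E\|H^0\|_F^2+y^2\sum_{0\le i<j\le L}n_in_j .
\]
The first formula in \eqref{eq:f} gives $\E f^4=12\Pi$. The second then gives the diagonal blocks:
\begin{equation}\label{eq:diag}
\E\|H^0_{\ell\ell}\|_F^2=\E|\nabla_\ell f|^4=\Pi\,n_{\ell-1}^2 .
\end{equation}
For $\ell<r$, equations \eqref{eq:block}--\eqref{eq:wick} give
\[
\E\|H^0_{r\ell}\|_F^2=2\gamma^2\,\E w^4\;\E(\alpha+\beta),\qquad 12\Pi=\E f^4=3\gamma^4\,\E w^4\;\E(\alpha+2\beta).
\]
By \eqref{eq:wick}, \eqref{eq:prod} and \eqref{eq:Z},
\[
\frac{\E(\alpha-\beta)}{\E(\alpha+2\beta)}=\prod_{j=\ell}^{r-1}\frac{\E(Z'_j)^2}{\E Z_j^2}=\prod_{j=\ell}^{r-1}\frac{n_j-1}{n_j+5}.
\]
Since $\alpha+\beta=\frac23(\alpha+2\beta)+\frac13(\alpha-\beta)$ and $4/\gamma^2=n_{\ell-1}n_{r-1}$, we conclude that
\[
\E\|H^0_{r\ell}\|_F^2=\frac23\,\Pi\,n_{\ell-1}n_{r-1}\Bigg(2+\prod_{j=\ell}^{r-1}\frac{n_j-1}{n_j+5}\Bigg).
\]
Each off-diagonal block occurs twice. Summing over the blocks proves the theorem. \qed

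\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\subsection{Reducing to Finitely Many Directions}

The following lemma is a weak form of the sketching bound of \citet{Swartworth}. We include a proof of the version we need.

\begin{lemma}\label{lem:sketch}
Let $A$ be a symmetric $P\times P$ matrix, and let $\Gamma$ be a $P\times m$ matrix of independent standard Gaussians. Then
\[
\E\big\|\spec(\Gamma^\top A\Gamma/m)-\spec(A)\big\|_\infty\le Cm^{-1/4}\|A\|_F+|\tr A|/m .
\]
\end{lemma}

\begin{proof}
Let $j=\lfloor\sqrt m\rfloor$. After rotating and, if necessary, padding with zeros, we may assume that $A=A_1\oplus A_2$ is diagonal and that $A_1$ holds the $j$ eigenvalues of largest modulus. Then
\[
\|A_2\|\le\|A\|_F/\sqrt j,\qquad |\tr A_2|\le|\tr A|+\sqrt j\,\|A\|_F .
\]
Split the rows of $\Gamma$ accordingly into $\Gamma_1$ and $\Gamma_2$.

The matrix $\Gamma_1^\top A_1\Gamma_1/m$ has the same nonzero eigenvalues as $\Sigma^{1/2}A_1\Sigma^{1/2}$, where $\Sigma=\Gamma_1\Gamma_1^\top/m$. The standard Wishart bound $\E\|\Sigma-I\|^2\le Cj/m$ gives
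\[
\E\|\Sigma^{1/2}A_1\Sigma^{1/2}-A_1\|\le C\|A\|\sqrt{j/m}.
\]
For a unit vector $u$, the variable $u^\top\Gamma_2^\top A_2\Gamma_2u$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $A_2$. Bernstein's inequality on a $1/4$-net with at most $9^m$ points gives
\[
\E\|\Gamma_2^\top A_2\Gamma_2-(\tr A_2)I\|\le C\big(\sqrt m\,\|A_2\|_F+m\|A_2\|\big).
\]
By Weyl's inequality, $\spec$ is $1$-Lipschitz in the operator norm. Combining the three displays proves the lemma.
\end{proof}

\subsection{A Diffusion Limit for Taylor Coefficients}

\begin{lemma}\label{lem:diffusion}
Equation \eqref{eq:sde} has a positive semidefinite weak solution, and the law of $K_\tau$ is the same for all such solutions. In the setting of Theorem~\ref{thm:limit}, for fixed $m$ and $\Gamma$ independent of the network, $\Gamma^\top H\Gamma/(mnL)$ converges in law to $\mathcal H_m$.
\end{lemma}

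\begin{proof}
Implied constants in this proof may depend on $m$ and on the order of the moment. Use the model \eqref{eq:gated}, and replace the vector $W$ of all weights by
\[
W(u)=W+\frac{\sqrt2}{n}\,\Gamma u,\qquad u\in\R^m.
\]
Then
\begin{equation}\label{eq:restrict}
\frac{\Gamma^\top H\Gamma}{mnL}=\frac n{4mL}\,\nabla_u^2\big(f(u)-y\big)^2\Big|_{u=0}.
\end{equation}
Let $a_\ell^\mu$ be the coefficient of $u^\mu$ in $a_\ell(u)$, for $\mu$ of degree at most two. Put $K^{(\ell)}_{\mu\nu}=\langle a_\ell^\mu,a_\ell^\nu\rangle/n_\ell$, so that $K^{(0)}=K_0$. Given the first $\ell$ layers, the coordinates of $W_{\ell+1}(u)a_\ell(u)$ have independent Gaussian coefficient vectors. These are centered with covariance $2\widetilde K^{(\ell)}$, where
\[
\widetilde K^{(\ell)}=K^{(\ell)}+\frac{n_\ell}{n^2}\Phi(K^{(\ell)}).
\]
In particular, the coefficients of $f(u)$ are conditionally $\mathcal N(0,2\widetilde K^{(L)})$. Moreover $K^{(\ell)}$ is a Markov chain:
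\begin{equation}\label{eq:chain}
K^{(\ell+1)}=\frac2n\sum_{i=1}^nd_i\,\xi_i\xi_i^\top,
\end{equation}
with conditionally independent $d_i\sim\mathrm{Bernoulli}(1/2)$ and $\xi_i\sim\mathcal N(0,\widetilde K^{(\ell)})$.

We have $K^{(1)}\to K_0$ in every $L^p$. For $\ell\ge1$ and $K^{(\ell)}=K$, the increment has mean $\Phi(K)/n$. By Wick's formula, the covariance of its $\mu\nu$ and $\mu'\nu'$ entries is
\[
\frac1n\big(K_{\mu\nu}K_{\mu'\nu'}+2K_{\mu\mu'}K_{\nu\nu'}+2K_{\mu\nu'}K_{\nu\mu'}\big)+O(\|K\|^2/n^2).
\]
Its $p$th moment is $O(\|K\|^pn^{-p/2})$ for each $p\ge2$. The inequalities of Burkholder and Gr\"onwall bound all moments of $K^{(\lfloor nt\rfloor)}$ on bounded time intervals. They also bound the fourth moment of an increment over $j$ steps by $O((j/n)^2)$. So the linearly interpolated processes are tight by Kolmogorov's criterion. The leading drift and covariance are those of \eqref{eq:sde}. Taylor's formula then shows that every limit point solves the martingale problem for \eqref{eq:sde}. This gives existence.

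For uniqueness we use the method of duality \citep[\S4.4]{EK}. We can write $\Phi(K)=\sum_iT_iKT_i^\top$ with fixed shift matrices $T_i$. The adjoint $\Phi^*(Q)=\sum_iT_i^\top QT_i$ therefore also preserves positive semidefiniteness. Applying the construction \eqref{eq:chain} to $\Phi^*$ gives a solution $Q_t$ of the equation with drift $\Phi^*$, from any deterministic $Q_0\succeq0$.

Let $K_t$ be any positive semidefinite solution of \eqref{eq:sde}, independent of $Q_t$. The coefficients have linear growth, so both processes have locally bounded moments of all orders. Apply either generator to $e^{-\tr KQ}$, in its own variable. In both cases the result is
\[
e^{-\tr KQ}\Big[-\tr(\Phi(K)Q)+\tfrac12(\tr KQ)^2+2\tr(KQKQ)\Big].
\]
Hence $\psi(s,t)=\E e^{-\tr K_sQ_t}$ is continuously differentiable, with $\partial_s\psi=\partial_t\psi$. It follows that
\[
\E e^{-\tr K_\tau Q_0}=\E e^{-\tr K_0Q_\tau}\qquad\text{for every }Q_0\succeq0 .
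\]
The right side does not depend on the choice of solution $K$. So the Laplace transform of $K_\tau$, and hence its law, is determined.

Thus $\widetilde K^{(L)}$ converges in law to $K_\tau$, and the coefficients of $f(u)$ of degree at most two converge in law to $(F_\mu)$. The right side of \eqref{eq:restrict} is $n/L$ times a fixed polynomial in these coefficients. This proves the lemma.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:limit}}

Let $\pi_n$, $\pi_{n,m}$ and $\pi^{(m)}$ be the laws of $\spec(H/(nL))$, $\spec(\Gamma^\top H\Gamma/(mnL))$ and $\spec(\mathcal H_m)$. Theorem~\ref{thm:main} gives $\E\|H\|_F+\E|\tr H|\le CnL$. By Lemma~\ref{lem:sketch},
\[
\mathcal W_1(\pi_n,\pi_{n,m})\le Cm^{-1/4}\qquad\text{for all }n,m.
\]
Since $\Pi\to e^{5\tau}$, Theorem~\ref{thm:exact} and \eqref{eq:diag} show that $\|H\|_F/(nL)$ and $\tr H/(nL)$ are bounded in $L^2$. For fixed $m$, the same then holds for $\Gamma^\top H\Gamma/(mnL)$. The weak convergence in Lemma~\ref{lem:diffusion} therefore implies $\mathcal W_1(\pi_{n,m},\pi^{(m)})\to0$. Consequently
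\[
\limsup_{n\to\infty}\mathcal W_1(\pi_n,\pi^{(m)})\le Cm^{-1/4}.
\]
By the triangle inequality, $(\pi^{(m)})$ is a Cauchy sequence. The Wasserstein space over a separable Banach space is complete, so this sequence has a limit $\pi_{\tau,y}$, which depends only on $\tau$ and $y$. The last display gives both $\pi_n\to\pi_{\tau,y}$ and $\mathcal W_1(\pi_{\tau,y},\pi^{(m)})\le Cm^{-1/4}$. \qed

\end{document}
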